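# An Elementary Complexity Proof for Minimizing a Sum of p-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Ye showed that a sum of $m$ $p$-norms of affine maps from $R^n$ to $R^d$ can be minimized to within $\epsilon$ by primal-dual potential reduction in $O(\sqrt{md}\,(\log(\bar c/\epsilon)+\log(2md)))$ iterations, uniformly in $p\in[1,\infty]$. Here $\bar c\ge\epsilon$ is the largest Euclidean norm of a constant term. We give a short, self-contained proof of this bound, using a different algorithm of the same kind. The potential function is that of linear programming, and the only nonlinearity is controlled by Bernoulli's inequality. The proof needs no self-concordance, no Legendre transformation, and no separate treatment of small and large $p$. An iteration costs $O(n^3+mdn^2)$ operations in exact real arithmetic, where a real power counts as one operation.

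**Key words.** Minimizing a sum of norms, potential reduction, Bernoulli's inequality, facilities location, shortest network.

**AMS subject classifications.** 68Q25, 90C25, 90C51.

## 1 Introduction

Fix $p\in[1,\infty]$, vectors $c_1,\dots,c_m\in R^d$ that are not all zero, and matrices $A_1,\dots,A_m\in R^{n\times d}$ of any rank. We consider the problem

$$\min_{u\in R^n}\ f(u):=\sum_{i=1}^m\|c_i-A_i^Tu\|_p. \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean norm and put $\bar c=\max_i\|c_i\|$.

Special cases of (1.1) include Fermat's problem, facilities location, and shortest networks with a prescribed topology. Early algorithms are due to Weiszfeld [16], Overton [12], and Calamai and Conn [2]. Xue and Ye gave polynomial iteration bounds, first for $p=2$ [17] and then for all $p$ [18]. Their main theorem [18, Theorem 5.1] states that potential reduction with a parameter $\gamma\ge1$ finds a primal-dual pair with gap at most $\epsilon$ in

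$$O\big(\gamma\sqrt{md}\,(\log(\bar c/\epsilon)+\log(2md))\big) \tag{1.2}$$

iterations, each of cost $O(n^3+md^3+md^2n+mdn^2)$. (We take $\epsilon\le\bar c$ and write $2md$ for $md$, so that the bound is positive.) Their proof constructs self-concordant barriers for the $p$-order cone and estimates their Legendre transforms. It then applies the theory of Nesterov and Nemirovskii [11], with one algorithm for small $p$ and another for large $p$.

Later work simplified the barriers. Nesterov [10] represented the $p$-order cone by three-dimensional power cones, each with a barrier of parameter 4. Chares [3] lowered this parameter to 3, and Zhang, Fu and Dai [21] found its optimal value. Chares and Glineur [4] applied power cones to location problems. There are also general methods that avoid the conic formulation [9] or the evaluation of the conjugate barrier [13, 20].

The simplest route to (1.2) that we know from this literature is to verify a third-derivative inequality for the power cone barrier and then invoke the convergence theory of self-concordant barriers. That route is short only when these two parts are quoted. Bubeck, Cohen, Lee and Li [1] avoid self-concordance, but they treat a single $p$-th power of a norm, and their constants depend on $p$.

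Our purpose is to prove (1.2) from first principles. We keep the full range of $p$ and $\gamma$ and the primal-dual output, and our cost per iteration is no larger. The algorithm differs from those of [18], so it is their complexity guarantee that we reprove, not a statement about their particular iterates.

Several ingredients are borrowed. The potential function is that of Tanabe [14] and Todd and Ye [15]. The alternative between a primal step and a dual update comes from the linear programming algorithms of Ye [19] and Freund [6]; see [8] for potential reduction with nonlinear objectives. The lifting of the unit ball in section 2 is standard [5, 11, 18]. Our barrier on it is the one with which [18, section 3.1] begins, apart from one weight. Correcting a step to restore a nonlinear constraint is also a familiar device.

The simplification comes from two replacements. A linear inequality valid on the lifted set, which we call a certificate, replaces the conjugate barrier. One scalar lemma replaces self-concordance. Beyond the arguments given here, we use only classical inequalities [7], Lagrange multipliers for a quadratic program, and Gaussian elimination.

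Section 2 introduces the lifted problem and the potential function, and section 3 proves the scalar lemma. Section 4 describes the algorithm and shows that every iteration lowers the potential by a constant. The main theorem follows in section 5. Section 6 recovers the applications, and section 7 concludes.

## 2 Lifted formulation

A semicolon stacks column vectors, and $e$ is a vector of ones. Products, quotients, powers, inequalities and scalar functions of vectors are taken componentwise. A sum $\sum v$ without limits adds all components of $v$. For $v\in R^{md}$, the $i$th block is $v_i\in R^d$. Put

$$c=(c_1;\dots;c_m),\qquad A=(A_1,\dots,A_m),\qquad \beta=\frac1p,\qquad \alpha=\frac1q=1-\beta,\qquad \nu=3md.$$

If $Ax=0$ and $\|x_i\|_q\le1$ for all $i$, then Hölder's inequality gives $c^Tx=(c-A^Tu)^Tx\le f(u)$ for every $u$. We call $(u,x)$ an *$\epsilon$-optimal pair* if in addition $f(u)-c^Tx\le\epsilon$. In that case $f(u)\le\min f+\epsilon$. This is the notion used in [18]: with $s=c-A^Tu$, the conic variables there are $(1;-x_i)$ and $(\|s_i\|_p;s_i)$.

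Define

$$Y=\{y=(a;b;z):\ a,b,z\in R^{md},\ \ y>0,\ \ a+b=z^\alpha,\ \ e^Tz_i=1\ (i=1,\dots,m)\},$$

and let $x(y)=a-b$. Then

$$\{x(y):y\in Y\}=\{x:\ \|x_i\|_q<1,\ i=1,\dots,m\}. \tag{2.1}$$

Indeed, $x$ and $z$ determine $a=(z^\alpha+x)/2$ and $b=(z^\alpha-x)/2$, and these are positive exactly when $|x|<z^\alpha$. This condition reads $|x|^q<z$ if $q<\infty$ and $|x|<e$ if $q=\infty$, which gives (2.1).

A point $y\in Y$ is *feasible* if $Ax(y)=0$. A *certificate* is a triple $(u,\sigma,T)\in R^n\times R^\nu\times R$ such that $\sigma>0$ and

$$(c-A^Tu)^Tx(y')+\sigma^Ty'\le T\qquad\text{for all }y'\in Y. \tag{2.2}$$

The algorithm maintains a feasible point and a certificate. Their *gap* is $\Delta=T-c^Tx(y)$.

**Lemma 2.1** *For any feasible point and any certificate, $\Delta\ge\sigma^Ty>0$, and $(u,x(y))$ is a $\Delta$-optimal pair.*

**Proof.** The first claim is (2.2) at $y'=y$. For the second, drop $\sigma^Ty'$ from (2.2) and take the supremum over $Y$. By (2.1) and the duality of the $p$- and $q$-norms, this gives $f(u)\le T$. □

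Fix $\gamma\ge1$ and let $\rho=\nu+\gamma\sqrt\nu$. The potential function is

$$\phi=\rho\log\Delta-\sum\log(y\sigma)-\nu\log\nu .$$

Lemma 2.1 and the arithmetic-geometric mean inequality show that

$$\phi=\gamma\sqrt\nu\,\log\Delta+\psi,\qquad\text{where}\quad\psi:=\nu\log(\Delta/\nu)-\sum\log(y\sigma)\ge0. \tag{2.3}$$

Thus a small potential forces a small gap.

## 3 Estimates for the power function

Bernoulli's inequality says that $(1+\delta)^\alpha\le1+\alpha\delta$ for $\delta>-1$ and any exponent $\alpha\in[0,1]$. We need to bound its defect

$$E(\delta)=1+\alpha\delta-(1+\delta)^\alpha\ \ge0$$

from both sides. The upper bound will serve for the primal step and the lower bound for the dual step.

**Lemma 3.1** *For all $\delta>-1$ and $\eta<1$,*

$$\alpha\beta\Big(\eta\delta-\frac{\eta^2}{1-\eta}\Big)\ \le\ E(\delta)\ \le\ \frac{\alpha\beta\,\delta^2}{1+\beta\delta}.$$

**Proof.** The upper bound follows from

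$$(1+\delta)^\alpha=\frac{1+\delta}{(1+\delta)^\beta}\ge\frac{1+\delta}{1+\beta\delta}=1+\alpha\delta-\frac{\alpha\beta\delta^2}{1+\beta\delta}.$$

For the lower bound, multiply the two Bernoulli inequalities

$$(1-\eta)^\beta\le1-\beta\eta,\qquad \big((1-\eta)(1+\delta)\big)^\alpha\le1-\alpha\eta+\alpha(1-\eta)\delta,$$

and divide by $1-\eta$. Since $(1-\beta\eta)(1-\alpha\eta)=1-\eta+\alpha\beta\eta^2$, the result is

$$(1+\delta)^\alpha\le1+\frac{\alpha\beta\eta^2}{1-\eta}+\alpha\delta-\alpha\beta\eta\delta. \qquad\square$$

We shall also use the standard bounds $\log v\le v-1$ for $v>0$ and

$$-\log(1+v)\le-v+v^2\qquad\text{for }|v|\le1/2. \tag{3.1}$$

## 4 A primal-dual potential reduction algorithm

Let $y=(a;b;z)$ be feasible, let $(u,\sigma,T)$ be a certificate, and put

$$\mu=\Delta/\rho,\qquad w=a+b=z^\alpha,\qquad r=\tfrac12(a^{-1}+b^{-1}),\qquad\kappa=\alpha\beta\,wr\ \ge0.$$

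For a vector $h=(h_a;h_b;h_z)$ of relative changes in $y$, define

$$\xi=ah_a-bh_b,\qquad K=\sum\kappa h_z^2,\qquad R=\sqrt{\|h\|^2+K}.$$

The search direction is the solution $h$ of

$$\begin{array}{ll}\max& c^T\xi+\mu\,(e^Th-R^2/2)\\ \text{s.t.}&A\xi=0,\qquad e^T(zh_z)_i=0\ \ (i=1,\dots,m),\qquad ah_a+bh_b=\alpha wh_z.\end{array} \tag{4.1}$$

The constraints linearize those of a feasible point. The objective is a strictly concave quadratic, so $h$ exists and is unique. From now on $\xi$, $K$ and $R$ refer to this $h$. All multiples of $h$ satisfy the constraints, and optimality among them gives

$$c^T\xi/\mu+e^Th=R^2. \tag{4.2}$$

Let $u^+$, $t$ and $\lambda$ be Lagrange multipliers for the three groups of constraints. We regard $t$ as a vector in $R^{md}$ that is constant on each block. With

$$s=c-A^Tu^+,\qquad\sigma^+=(\sigma^+_a;\sigma^+_b;\sigma^+_z)=\mu(e-h)/y,$$

stationarity with respect to $h_a$, $h_b$ and $h_z$ reads

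$$\sigma_a^+=\lambda-s,\qquad\sigma_b^+=\lambda+s,\qquad\sigma_z^+z=tz-\alpha\lambda w+\mu\kappa h_z. \tag{4.3}$$

An iteration solves (4.1) and then replaces either the feasible point or the certificate, according to the size of $R$. The algorithm stops when $\Delta\le\epsilon$.

### 4.1 Use a primal step when $R>1/4$

We move along $h$ and subtract equal amounts from $a$ and $b$ to restore the equation $a+b=z^\alpha$. With $\theta=1/(16R)$, set

$$y^+=y\,(e+\theta h-\ell),\qquad\ell=\Big(\frac{wE(\theta h_z)}{2a};\ \frac{wE(\theta h_z)}{2b};\ 0\Big)\ge0.$$

**Lemma 4.1** *If $R>1/4$, then $y^+$ is feasible, and replacing $y$ by $y^+$ lowers $\phi$ by at least $1/128$.*

**Proof.** Every component of $\theta h$ has absolute value at most $1/16$. The upper bound in Lemma 3.1 therefore gives

$$e^T\ell=\sum wrE(\theta h_z)\le\tfrac{16}{15}\theta^2K\le\tfrac1{240}.$$

Hence $e+\theta h-\ell\ge\frac78e$, and $y^+>0$. The constraints of (4.1) give

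$$a^++b^+=w\big(e+\alpha\theta h_z-E(\theta h_z)\big)=(z^+)^\alpha,\qquad e^Tz_i^+=1.$$

Moreover $x(y^+)=x(y)+\theta\xi$ and $A\xi=0$. So $y^+$ is feasible.

The new gap $\Delta^+=\Delta-\theta c^T\xi$ is positive by Lemma 2.1, and

$$\rho\log(\Delta^+/\Delta)\le-\theta c^T\xi/\mu.$$

The logarithm has slope at most $8/7$ on $[7/8,\infty)$. Together with (3.1), this yields

$$-\sum\log(y^+/y)\le-\theta e^Th+\theta^2\|h\|^2+\tfrac87e^T\ell\le-\theta e^Th+2\theta^2R^2.$$

Adding the last two estimates and using (4.2), we obtain

$$\phi^+-\phi\le-\theta R^2+2\theta^2R^2=-\frac R{16}+\frac1{128}\le-\frac1{128}.\qquad\square$$

### 4.2 Use a dual step when $R\le1/4$

Here we keep $y$ and build a new certificate from the multipliers. Set

$$\omega=2K-e^Th,\qquad T^+=c^Tx(y)+\mu(\nu+\omega).$$

**Lemma 4.2** *If $R\le1/4$, then $(u^+,\sigma^+,T^+)$ is a certificate, and using it in place of $(u,\sigma,T)$ lowers $\phi$ by at least $1/8$.*

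**Proof.** Since $|h|\le e/4$, we have $\sigma^+>0$ and $\lambda=(\sigma_a^++\sigma_b^+)/2\ge\frac34\mu r$. Put $\eta=\mu rh_z/\lambda$. Then

$$\mu\kappa h_z=\alpha\beta\lambda w\eta,\qquad|\eta|\le\tfrac43|h_z|\le\tfrac13e,\qquad\frac{|\eta|}{e-\eta}\le2|h_z|. \tag{4.4}$$

Take any $y'=(a';b';z')\in Y$. By the first two equations of (4.3), the quantity to be bounded in (2.2) is

$$L(y'):=s^Tx(y')+(\sigma^+)^Ty'=\lambda^T(a'+b')+(\sigma_z^+)^Tz'.$$

Write $z'=z(e+\delta)$, where $\delta>-e$. Then $a'+b'=w(e+\delta)^\alpha$. Also $\sum tz\delta=0$, because $z$ and $z'$ have the same block sums. The third equation of (4.3), the relations (4.4) and the lower bound in Lemma 3.1 now give

$$L(y')-L(y)=\sum\lambda w\big(\alpha\beta\eta\delta-E(\delta)\big)\le\sum\mu\kappa h_z\frac{\eta}{e-\eta}\le2\mu K.$$

Since $Ax(y)=0$, we have $L(y)=c^Tx(y)+\mu(\nu-e^Th)$. Thus $L(y')\le T^+$, and the new triple is a certificate.

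The new gap is $\Delta^+=\mu(\nu+\omega)$, which is positive by Lemma 2.1. We estimate the two terms of (2.3) separately. By (3.1),

$$\psi^+=\nu\log(1+\omega/\nu)-\sum\log(e-h)\le\omega+e^Th+\|h\|^2\le2R^2\le\tfrac18.$$

Next, $\omega\le\frac18+\frac14\sqrt\nu\le\frac12\sqrt\nu$ and $\rho\le(1+\gamma)\nu$. As $\Delta=\mu\rho$ and $\gamma\ge1$, it follows that

$$\gamma\sqrt\nu\,\log\frac{\Delta^+}{\Delta}\le\gamma\sqrt\nu\ \frac{\omega-\gamma\sqrt\nu}{\rho}\le-\frac{\gamma(\gamma-\frac12)}{1+\gamma}\le-\frac14.$$

Since $\psi\ge0$, we conclude that $\phi^+-\phi\le-\frac14+\frac18=-\frac18$. □

## 5 Complexity and implementation

It remains to supply a starting point and to count the work in solving (4.1).

### 5.1 Initial point

As in [18], we start from $u=0$ and $x=0$. Let

$$z^0=e/d,\qquad a^0=b^0=\tfrac12(z^0)^\alpha,\qquad u^0=0,\qquad\sigma^0=f(0)\,e/y^0,\qquad T^0=(\nu+1)f(0).$$

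The point $y^0=(a^0;b^0;z^0)$ is feasible. For $y'\in Y$, write $z'=z^0(e+\delta)$, so that each block of $\delta$ sums to zero. The inequalities of Hölder and Bernoulli give

$$c^Tx(y')\le f(0),\qquad(\sigma^0)^Ty'=f(0)\sum\big(2(e+\delta)^\alpha+e+\delta\big)\le\nu f(0).$$

Hence $(u^0,\sigma^0,T^0)$ is a certificate, and

$$\Delta^0=(\nu+1)f(0),\qquad\psi^0=\nu\log(1+1/\nu)\le1. \tag{5.1}$$

### 5.2 Search direction

Let $h^{(i)}\in R^{3d}$ collect the $i$th blocks of $h_a$, $h_b$ and $h_z$. Then $\xi_i=P_ih^{(i)}$, where $P_i$ has two nonzero entries in each row. Also $R^2=\sum_{i=1}^m(h^{(i)})^TD_ih^{(i)}$, where each $D_i$ is diagonal and positive definite.

The last two groups of constraints in (4.1) have the form $B_ih^{(i)}=0$. The $d+1$ rows of $B_i$ are independent: $d$ of them each involve their own component of $h_a$, and the remaining row is nonzero and involves only $h_z$. Put

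$$\Pi_i=D_i^{-1}-D_i^{-1}B_i^T(B_iD_i^{-1}B_i^T)^{-1}B_iD_i^{-1},\qquad M_i=P_i\Pi_iP_i^T.$$

After eliminating $t$ and $\lambda$, the optimality conditions of (4.1) become

$$h^{(i)}=\Pi_i\big(e+P_i^T(c_i-A_i^Tu^+)/\mu\big),\qquad i=1,\dots,m,$$

together with $A\xi=0$, that is,

$$\Big(\sum_{i=1}^mA_iM_iA_i^T\Big)u^+=\sum_{i=1}^mA_iP_i\Pi_i(\mu e+P_i^Tc_i). \tag{5.2}$$

This positive semidefinite system is consistent because multipliers exist. Every solution of it satisfies the optimality conditions, so singularity causes no difficulty.

The $d$ rows of $B_i$ that involve $h_a$ have disjoint supports. Hence $B_iD_i^{-1}B_i^T$ is diagonal apart from one row and column, and $\Pi_i$ can be applied to a vector in $O(d)$ operations. Forming (5.2) and recovering $h$ therefore take $O(mdn^2)$ operations. Gaussian elimination takes $O(n^3)$, and either update of section 4 takes $O(md)$.

We work in exact real arithmetic and count a real power as one operation. Such powers are also needed to evaluate the barrier derivatives in [18].

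**Theorem 5.1** *Let $p\in[1,\infty]$, $\gamma\ge1$ and $\epsilon>0$. From the initial point above, the potential reduction algorithm of section 4 finds an $\epsilon$-optimal pair for (1.1) in at most*

$$\left\lceil128\left(1+\gamma\sqrt{3md}\ \log_+\frac{(3md+1)f(0)}{\epsilon}\right)\right\rceil$$

*iterations, where $\log_+=\max(\log,0)$. For $\epsilon\le\bar c$, this number is*

$$O\big(\gamma\sqrt{md}\,(\log(\bar c/\epsilon)+\log(2md))\big)$$

*with an absolute constant. Each iteration takes $O(n^3+mdn^2)$ operations.*

**Proof.** By (2.3), (5.1) and Lemmas 4.1 and 4.2, the gap $\Delta$ after $k$ iterations satisfies

$$\gamma\sqrt\nu\,\log\Delta\ \le\ \phi\ \le\ \gamma\sqrt\nu\,\log\big((\nu+1)f(0)\big)+1-\frac k{128}.$$

So $\Delta\le\epsilon$ within the stated number of iterations, and Lemma 2.1 gives an $\epsilon$-optimal pair. The second bound follows from $f(0)\le m\sqrt d\,\bar c$. The cost of an iteration was counted above. □

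Any feasible point and certificate whose potential is no larger may replace those produced by an iteration. In particular, the iteration bound also holds with a line search on $\theta$ that does at least as well as $\theta=1/(16R)$.

## 6 Applications

The two applications in [18] depend only on the sparsity of the linear system, and (5.2) has the same block pattern as the system there. We take $\gamma=1$ and note that each $M_i$ can be formed in $O(d^2)$ operations.

### 6.1 Multi-facility location

Suppose that $N$ new facilities are to be placed in $R^d$, and that the objective is a sum of $m$ positively weighted $p$-norm distances between facilities. Then $n=dN$. Each $A_i$ has at most two nonzero $d\times d$ blocks, both multiples of the identity. The iteration bound is (1.2), and an iteration costs $O(md^2+d^3N^3)$ operations.

### 6.2 Shortest networks under a full Steiner topology

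For $N\ge3$ terminals in the plane, we have $d=2$ and $m=2N-3$. The nonzero off-diagonal blocks of (5.2) correspond to the edges of a tree on the Steiner points. As in [17, 18], elimination from the leaves creates no fill outside these blocks and takes $O(N)$ operations.

After one terminal is moved to the origin, $\bar c$ is at most the Euclidean diameter $D$ of the terminal set. For $\epsilon\le D$, a network with the given topology whose $p$-norm length is within $\epsilon$ of the minimum is thus found in $O(N^{3/2}(\log(D/\epsilon)+\log N))$ operations.

## 7 Conclusions

After lifting, the dual of a sum of $p$-norms differs from a linear program only by the equations $a+b=z^\alpha$. The error in linearizing them is bounded above and below with the same factor $\alpha\beta$. This is enough to carry the potential reduction argument of linear programming over to all $p\in[1,\infty]$ with absolute constants, and it yields the complexity bound of Xue and Ye. Our results concern exact arithmetic, and we have not tested the algorithm numerically.
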